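# MixStack: The Price of Replacing Covariate Models by Training Runs in Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

MixMax solves group distributionally robust optimization (group DRO) by training one model per group and combining the models afterwards. Under covariate shift it also needs the covariate density of every group. We ask whether additional training runs can replace these densities. The runs use mixtures of the $k$ groups that are fixed in advance, and the final predictor sees only the outputs of the trained models. We show that this is possible and determine two costs.

First, to come within $\epsilon$ of the optimal worst-group risk with polynomially many runs, it is necessary and sufficient to train the runs to excess risk

$$\widetilde\Theta\big(\max\{\epsilon/k,\ \epsilon^{5/4}/k^{3/4}\}\big).$$

With known densities, excess risk $\epsilon$ would suffice. Second, with exact training the smallest sufficient number of runs lies between $3k-O(\log k)$ and $3k-3$, and we find it exactly for infinitely many $k$. The obstruction here is the embedding dimension of real projective space. Both upper bounds are attained by combining the predictions through convex programs, a method we call MixStack. The results hold for squared error, and for cross-entropy with label probabilities bounded away from zero.

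## 1 Introduction

A predictor that serves several groups is often judged by its largest group risk. Thudi and Maddison (2025) showed that, over all bounded functions, this objective is minimized by a Bayes predictor of the hardest mixture of the groups. Their method, MixMax, avoids retraining while it searches for this mixture. If group $i$ has covariate density $p_i$ and Bayes predictor $f_i$, then the mixture with weights $\lambda$ has Bayes predictor

$$f_\lambda(x)=\frac{\sum_i\lambda_ip_i(x)f_i(x)}{\sum_i\lambda_ip_i(x)}.\tag{1}$$

All training can therefore be done once, in parallel.

The authors identify the densities in (1) as a main limitation. Estimating them is a new learning problem, about which the ability to predict labels says little. Yet (1) can also be read backwards. For two groups, the position of $f_{(1/2,1/2)}(x)$ between $f_1(x)$ and $f_2(x)$ reveals the density ratio. This fails where $f_1(x)=f_2(x)$, but there the ratio is not needed. So we ask:

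*Can models trained on a fixed list of mixtures replace the covariate densities? If so, how many are needed, and how well must they be trained?*

With many groups the answer is less clear. The densities cannot in general be recovered from the predictions. Moreover, a trained model can be arbitrarily wrong where its own mixture has little mass, so without the densities we do not know which models to trust at a given input. We handle both problems by bounding the error in $f_\lambda$ directly, through an inequality for quadratic forms.

Our contributions are:

1. The training accuracy required of polynomially many runs, tight up to logarithmic factors. Not knowing the densities costs a factor $\min\{k,k^{3/4}\epsilon^{-1/4}\}$.
2. A geometric characterization of the number of exact runs required, which shows that it is $3k-O(\log k)$.
3. MixStack, which attains both upper bounds using only the predictions and evaluations of group risks.

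## 2 Preliminaries

An *instance* consists of $k\ge2$ distributions on $\mathcal X\times\mathcal O$, where $\mathcal O\subset\mathbb R^d$ is a known compact convex set of diameter at most one. Predictors take values in $\mathcal O$. We write $R_i(g)=\mathbb E_i\|g(x)-y\|^2$ and $\mathrm{OPT}=\inf_g\max_iR_i(g)$.

Let $\Delta$ be the simplex of mixture weights. Put $a_i=p_if_i$. A vector subscript denotes a linear combination, so $p_v=\sum_iv_ip_i$ and $a_v=\sum_iv_ia_i$. Then $f_\lambda=a_\lambda/p_\lambda$, defined arbitrarily where $p_\lambda=0$, and

$$\sum_i\lambda_iR_i(g)=H(\lambda)+\mathcal E_\lambda(g),\qquad \mathcal E_\lambda(g)=\int p_\lambda\|g-f_\lambda\|^2\,dx.\tag{2}$$

The Bayes risk $H(\lambda)\le \mathrm{OPT}$ is the MixMax objective.

A *design* is a finite set $M\subset\Delta$, with one training run per element. A *$\delta$-fit* is a family of predictors $\hat f=(\hat f_\mu)_{\mu\in M}$ with $\mathcal E_\mu(\hat f_\mu)\le\delta$ for every $\mu$. A *stack* is a predictor $G\circ\hat f$ with $G:\mathcal O^M\to\mathcal O$ measurable. We study

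$$\mathrm{Gap}_M(\delta)=\sup_{\text{instances, }\delta\text{-fits }\hat f}\ \Big(\inf_G\max_iR_i(G\circ\hat f)-\mathrm{OPT}\Big).$$

Since $G$ may depend on the instance, lower bounds on the gap hold even with unlimited validation data. Throughout, $c$ and $C$ denote positive universal constants.

## 3 Fixed Mixtures Can Replace Covariate Models

Suppose first that the densities are known. Substituting $\delta$-accurate group models into (1) gives excess risk at most $\delta$ on every mixture, by Jensen's inequality. The averaging step in Section 4 then gives worst-group risk arbitrarily close to $\mathrm{OPT}+\delta$. Our main theorem states how much more accuracy is needed without the densities. It is proved in Appendices A.1 and A.2.

**Theorem 3.1 (Training accuracy).** *Let $A=\min\{k,\ k^{3/4}\epsilon^{-1/4}\}$.*

*(a) For $0<\epsilon\le1/2$ there is an explicit design with $|M|\le Ck^3\log^2(k/\epsilon)$ such that*

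$$\mathrm{Gap}_M(\delta)\le\epsilon\quad\text{whenever}\quad\delta\le\frac{c\,\epsilon}{A\log^4(k/\epsilon)}.$$

*(b) For $k\ge256$ and $0<\epsilon\le1/2000$, every design satisfies*

$$\mathrm{Gap}_M(\delta)>\epsilon\quad\text{whenever}\quad\delta\ge\frac{C\epsilon\log(k|M|)}{A}.$$

In particular, a design that tolerates $\delta=\Omega(\epsilon)$ must have size exponential in $A$.

The exponent $3/4$ comes from balancing three kinds of runs. In the hard instance, two hidden sets of $m_1\le m_2$ groups disagree on a fraction $\epsilon$ of their data. A run can expose the disagreement by mixing two single groups, one group and a block of groups, or two blocks. Up to logarithmic factors, the signals in these runs are at most

$$\frac{\epsilon}{m_2},\qquad \frac{\epsilon m_2}{km_1},\qquad \frac{\epsilon^2m_1m_2}{k^2}.$$

For $\epsilon\ge1/k$ they can all be made equal to $\epsilon^{5/4}k^{-3/4}$. The design in (a) consists of these three kinds of runs.

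The errors used in (b) are of a simple form: every trained model ignores the same binary feature. Consequently the theorem also says when a set of features can be certified for group DRO by testing it on fixed mixtures.

**Corollary 3.2 (Certifying features).** *Take $M$ and $\delta$ as in (a). If replacing $x$ by $\phi(x)$ raises the Bayes risk of each mixture in $M$ by at most $\delta$, then it raises $\mathrm{OPT}$ by at most $\epsilon$. In the range (b), this implication fails for every design.*

*Proof.* The Bayes predictors based on $\phi$ form a $\delta$-fit, and all their stacks are functions of $\phi$. For the converse, let $\phi$ delete the bit $\omega$ in Appendix A.2. ∎

### 3.1 About Three Runs per Group Are Necessary and Sufficient

We next minimize the number of runs. Let $N(k)$ be the least size of a design with $\mathrm{Gap}_M(0)=0$. At a fixed input, (1) has $2k-1$ free parameters, which suggests $N(k)=2k-1$. This is correct only for $k\le3$.

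Call a nonzero polynomial a *saddle* if it has the form $\ell_1\ell_2+\ell_3$ with $\ell_1,\ell_2,\ell_3$ affine.

**Theorem 3.3 (Number of runs).**

*(a) $N(k)$ is the least size of a subset of $\mathbb R^{k-1}$ that is not contained in the zero set of a saddle. Some design of this size has $\mathrm{Gap}_M(\delta)\le C_k\delta^{1/4}$, where $C_k$ depends only on $k$.*

*(b) We have $3k-O(\log k)\le N(k)\le3k-3$, and $N(k)\le3k-4$ for odd $k$. For every integer $r\ge1$,*

$$N(k)=3k-3\ \text{ if }k=2^r+2,\qquad N(k)=3k-4\ \text{ if }k=2^r+3.$$

*(c) Some design of size at most $Ck$ has $\mathrm{Gap}_M(\delta)\le Ck\,\delta^{1/4}$.*

The proof is in Appendix A.3. It gives the values $3,5,9,11,15,17$ for $k=2,\dots,7$.

## 4 MixStack

At each input, MixStack finds values of $(p_i,a_i)$ that explain the observed predictions, and then applies (1). Fix $B\ge1$ and a target mixture $\lambda$. The candidate explanations form the nonempty compact convex set

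$$\mathcal W_\lambda=\Big\{(p,a):\ p\in\mathbb R_+^k,\ \ a_i\in p_i\mathcal O,\ \ p_\lambda=1,\ \ \sum_ip_i\le Bk\Big\}.$$

For two explanations $(p,a),(p',a')\in\mathcal W_\lambda$, define

$$Q(v)=p'_va_v-p_va'_v,\qquad\sigma_i=1+p_i+p'_i.$$

Each coordinate of $Q$ is a quadratic form in $v$. The value $Q(\lambda)=a_\lambda-a'_\lambda$ is the difference between the two predictions for the target. Also,

$$\sigma_i\ge1,\qquad\sigma_\lambda=3,\qquad\sum_i\sigma_i\le3Bk.\tag{3}$$

A *certificate* for $\lambda$ is a vector $\nu\in\mathbb R_+^M$ such that all pairs of explanations satisfy

$$\|Q(\lambda)\|^2\le\sum_{\mu\in M}\nu_\mu\frac{\|Q(\mu)\|^2}{\sigma_\mu^3}.\tag{4}$$

Its *cost* is $\sum_\mu\nu_\mu$. Given a certificate and predictions $z\in\mathcal O^M$, set

$$\Phi_z(p,a)=\sum_{\mu\in M}\nu_\mu\frac{\|a_\mu-p_\mu z_\mu\|^2}{p_\mu},$$

where terms with $p_\mu=0$ are zero.

**The Fitting Problem is Convex.** Each term of $\Phi_z$ is a squared norm of a linear function divided by a nonnegative linear function. It is at most $\nu_\mu p_\mu$. Hence $\Phi_z$ is convex and continuous on $\mathcal W_\lambda$. We use its minimizer of least norm, which is a measurable function of $z$.

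> **Algorithm 1: MixStack**
>
> **Require:** models $\hat f$, a certificate for each $\lambda$, and a number of steps $T$.
>
> **Define** $g_\lambda(x)=a'_\lambda$, where $(p',a')$ minimizes $\Phi_{\hat f(x)}$ over $\mathcal W_\lambda$.
>
> 1. Let $\lambda^1$ be uniform and $\eta=\sqrt{8\log k/T}$.
> 2. For $t=1,\dots,T$, set $\lambda_i^{t+1}\propto\lambda_i^t\exp\big(\eta R_i(g_{\lambda^t})\big)$.
> 3. **Return** $\bar g=\frac1T\sum_{t=1}^Tg_{\lambda^t}$.

**Lemma 4.1.** *Suppose every $\lambda$ has a certificate of cost at most $\Gamma$. Then for every $\delta$-fit and every $\lambda$,*

$$\mathcal E_\lambda(g_\lambda)\le2\Gamma\delta+\frac1B,\qquad \max_iR_i(\bar g)\le\mathrm{OPT}+2\Gamma\delta+\frac1B+\sqrt{\frac{\log k}{2T}}.$$

*In particular, $\mathrm{Gap}_M(\delta)\le2\Gamma\delta+1/B$.*

*Proof.* Write $Q(\mu)=p'_\mu(a_\mu-p_\mu z_\mu)-p_\mu(a'_\mu-p'_\mu z_\mu)$. Apply $\|u-w\|^2\le2\|u\|^2+2\|w\|^2$, and then $2s^2t\le(s+t)^3$ for $s,t\ge0$. With (4), this gives

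$$\|a_\lambda-a'_\lambda\|^2\le\Phi_z(p,a)+\Phi_z(p',a').$$

Consider an input with $p_\lambda(x)>0$ and $\sum_ip_i(x)\le Bk\,p_\lambda(x)$. The true values $(p_i(x),a_i(x))/p_\lambda(x)$ lie in $\mathcal W_\lambda$, and the minimizer fits at least as well as they do. Therefore

$$p_\lambda(x)\|g_\lambda(x)-f_\lambda(x)\|^2\le2\sum_\mu\nu_\mu\,p_\mu(x)\|\hat f_\mu(x)-f_\mu(x)\|^2.$$

The right side integrates to at most $2\Gamma\delta$. The remaining inputs have $p_\lambda$-mass at most $1/B$, because $\int\sum_ip_i=k$. This proves the first bound.

Convexity of $R_i$ and the standard regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) give

$$\max_iR_i(\bar g)\le\frac1T\sum_t\sum_i\lambda_i^tR_i(g_{\lambda^t})+\sqrt{\frac{\log k}{2T}}.$$

Now use (2) and $H\le\mathrm{OPT}$. ∎

## 5 Related Work

**Combining Models under Covariate Shift.** Formula (1) is the distribution-weighted rule of Mansour et al. (2008), developed further by Hoffman et al. (2018). Cortes et al. (2021) replace its densities by a classifier for the source domain. That classifier is a separate model of the covariates, whereas we assume only the ability to predict labels on mixtures. Belenki et al. (2025) approximate retraining by ensembles of domain experts with constant weights, and observe that the correct weights depend on the input. Our predictors are stacks in the sense of Wolpert (1992). We know of no earlier bounds on the number or accuracy of fixed runs that stacking needs for group DRO.

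**Sequential and Parallel Training.** Exponential weights reduce robust optimization to a sequence of weighted training problems (Freund and Schapire, 1997; Chen et al., 2017). The outer loop of Algorithm 1 is this reduction, with each training call simulated from existing predictions. Sequential training tolerates $\delta$ of order $\epsilon$, so Theorem 3.1 separates it from parallel training. Karbasi and Larsen (2024) prove separations of a related kind for boosting. Fixed designs also appear in work that regresses scalar losses on mixture weights (Liu et al., 2025; Mao and Du, 2026). Our goal is to recover the predictors themselves.

**Techniques.** Grouping coordinates by magnitude and hashing them into signed blocks is familiar from sketching (Charikar et al., 2002; Indyk and Woodruff, 2005). The link between symmetric bilinear maps and embeddings of projective spaces goes back to Hopf (1940). Heinosaari et al. (2013) and Wang and Xu (2019) use such embeddings to count measurements in tomography and phase retrieval. We take the topological bounds from Wang and Xu; our part is the reduction from data mixing and the nearly matching designs. Theorem 3.3(c) uses the small-ball method (Koltchinskii and Mendelson, 2015).

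## 6 Conclusion

Models trained on fixed mixtures carry all the covariate information that MixMax needs. About $3k$ exact runs are necessary and sufficient. With polynomially many inexact runs, dispensing with the densities costs a factor $\min\{k,k^{3/4}\epsilon^{-1/4}\}$ in training accuracy, up to logarithms.

**Limitations.** The two theorems optimize different resources, and we do not determine the full trade-off between the number of runs and their accuracy. The value of $N(k)$ is known in general only up to $O(\log k)$, and we do not control $C_k$. Our bounds are worst-case statements about population risks, and we report no experiments. Evaluating MixStack requires all the trained models and one convex program per step for each input.

# Appendix

## A Proofs

It suffices to verify (4) one coordinate at a time. We therefore treat $Q$ as a scalar quadratic form with symmetric matrix $(Q_{ij})$. For nonzero $v\in\mathbb R_+^k$ and $\bar v=v/\|v\|_1$, homogeneity gives

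$$Q(v)^2=\sigma_v^3\,\|v\|_1\,\frac{Q(\bar v)^2}{\sigma_{\bar v}^3}.\tag{5}$$

Both parts of Theorem 3.1 use the parameters

$$m_1=\min\{k,\sqrt{Bk}\},\qquad m_2=\sqrt{km_1}=\min\{k,k^{3/4}B^{1/4}\}.$$

### A.1 Proof of Theorem 3.1(a)

**The design.** Let $B=2/\epsilon$, and let $K$ be the power of two with $k\le K<2k$. Identify the groups with elements of the field $\mathbb F_K$. Unused elements are dummy groups, with $\lambda_i=\sigma_i=0$ and zero rows and columns in $Q$.

For each power of two $s\le K$, fix an additive subgroup $V_s$ of size $s$. For $b\in\mathbb F_K\setminus\{0\}$, let $\Pi(b,s)$ be the partition of $\mathbb F_K$ into cosets of $bV_s$, which we call blocks. On each block fix an $s\times s$ Hadamard matrix, and extend its rows by zeros to vectors $\chi\in\{0,\pm1\}^K$. Write $\chi=\chi^+-\chi^-$ for the positive and negative parts.

A *scale* is a power of two $h$ with $1\le h\le3Bk$. Let $L=O(\log(k/\epsilon))$ be the number of scales. For $h\ge B$, let $s(h)$ be the largest power of two not exceeding $\min\{K,h/B\}$. Since $h/B\le3K$,

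$$\frac h{3B}\le s(h)\le\frac hB.\tag{6}$$

For scales $h\le h'$, choose block sizes by the first case that applies:

$$(s,s')=\begin{cases}(1,1)&\text{if }B\ge k\text{ or }h'\le m_2,\\(1,s(h'))&\text{if }h\le m_1,\\(s(h),s(h'))&\text{otherwise.}\end{cases}$$

This is well defined because $B\le m_1\le m_2$ when $B<k$.

For every $h\le h'$, every $b$, all blocks $S\in\Pi(b,s)$ and $S'\in\Pi(b,s')$, and all rows $\chi$ on $S$ and $\psi$ on $S'$, form the four vectors

$$v=\frac{\chi^\pm}h+\frac{\psi^\pm}{h'}.\tag{7}$$

Delete the dummy coordinates, discard zero vectors, and normalize. The resulting mixtures form $M$. Each partition carries $K$ rows in total, so $|M|\le4K^3L^2$.

**Step 1: splitting by scale.** Fix $\lambda$ and a pair of explanations. By (3), the sets $T_h=\{i:h\le\sigma_i<2h\}$ partition the real groups, and $\sum_{i\in T_h}\lambda_i\le3/h$. Put

$$q_{hh'}=\sum_{i\in T_h,\,j\in T_{h'}}\lambda_i\lambda_jQ_{ij}.$$

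Two applications of Cauchy–Schwarz give

$$Q(\lambda)^2\le2L^2\sum_{h\le h'}q_{hh'}^2,\qquad q_{hh'}^2\le9\sum_{i\in T_h,\,j\in T_{h'}}(h\lambda_i)(h'\lambda_j)\Big(\frac{Q_{ij}}{hh'}\Big)^2.\tag{8}$$

Define $w_h(S)=\max_{i\in S}\min\{h\lambda_i,3\}$. Then $h\lambda_i\le w_h(S)$ for $i\in S\cap T_h$, and

$$\sum_{S\in\Pi(b,s)}w_h(S)\le\min\{h,3K/s\}.\tag{9}$$

**Step 2: most blocks are light.** Fix $h\le h'$. Call $S\in\Pi(b,s)$ *light* if $\sum_{l\in S}\sigma_l\le14h$. Define lightness in $\Pi(b,s')$ in the same way with $h'$.

Let $i\in T_h$ and choose $b$ uniformly. If $s=1$, the block of $i$ is light. Otherwise, each $l\ne i$ belongs to that block with probability $(s-1)/(K-1)\le s/K$. By (3) and (6), these other elements have expected total $\sigma$-weight at most $3Bs\le3h$. Since $\sigma_i<2h$, Markov's inequality shows that the block is light with probability at least $3/4$.

The same holds for the block of $j\in T_{h'}$, so both are light with probability at least $1/2$. Thus (8) yields

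$$q_{hh'}^2\le18\,\mathbb E_b\sum_{S,S'\text{ light}}w_h(S)w_{h'}(S')\sum_{i\in S,\,j\in S'}\Big(\frac{Q_{ij}}{hh'}\Big)^2.$$

**Step 3: passing to design points.** The columns of a Hadamard matrix are orthogonal. Hence the innermost sum equals $\mathbb E_{\chi,\psi}\big(\chi^\top Q\psi/(hh')\big)^2$ for independent uniform rows. Label the vectors (7) by their signs. Polarization gives

$$\frac{\chi^\top Q\psi}{hh'}=\frac12\big(Q(v^{++})+Q(v^{--})-Q(v^{+-})-Q(v^{-+})\big),$$

and the square of this expression is at most $\sum_vQ(v)^2$.

When both blocks are light, each of the four vectors has $\sigma_v\le28$. Apply (5), and then add the nonnegative terms for the other blocks:

$$q_{hh'}^2\le18\cdot28^3\ \mathbb E_b\sum_{S,S'}w_h(S)w_{h'}(S')\,\mathbb E_{\chi,\psi}\sum_{v}\|v\|_1\frac{Q(\bar v)^2}{\sigma_{\bar v}^3}.\tag{10}$$

Discarded vectors have $Q(v)=0$ and are omitted. The coefficients in (10) depend on $\lambda$ but not on the explanations. So (8) and (10) define an explicit certificate.

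**Step 4: its cost.** The four vectors have total $\ell_1$ norm at most $2(s/h+s'/h')$. By (9), the coefficients in (10) sum to at most $C\Gamma_{hh'}$, where

$$\Gamma_{hh'}=\min\Big\{h,\frac{3K}s\Big\}\min\Big\{h',\frac{3K}{s'}\Big\}\Big(\frac sh+\frac{s'}{h'}\Big).$$

By (6), $3K/s(h)\le18Bk/h$. The three cases of the design give, in order,

$$\begin{aligned}
\Gamma_{hh'}&\le2\min\{h',3K\}\le12m_2,\\
\Gamma_{hh'}&\le h\,\frac{18Bk}{h'}\Big(\frac1h+\frac1B\Big)=\frac{18k(B+h)}{h'}\le\frac{36km_1}{m_2}=36m_2,\\
\Gamma_{hh'}&\le\frac{(18Bk)^2}{hh'}\cdot\frac2B\le\frac{648Bk^2}{m_1m_2}=648m_2.
\end{aligned}$$

The total cost is therefore $O(L^4m_2)=O(L^4A)$. Lemma 4.1 gives $\mathrm{Gap}_M(\delta)\le\epsilon/2+CL^4A\delta$. ∎

### A.2 Proof of Theorem 3.1(b)

We first show that any mixture can be made the hardest one. An input is *private* if only one group gives it positive mass.

**Fact A.1.** *For every instance with labels in $\{0,1\}$, every $\delta$-fit $\hat f$, and every $\lambda\in\Delta$,*

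$$\mathrm{Gap}_M(\delta)\ge\frac1{17}\inf_G\mathcal E_\lambda(G\circ\hat f).$$

*Proof.* Multiply all masses by $1/17$. Give group $i$ a new private input of mass $16/17$, with a binary label of variance $1/4-R_i(f_\lambda)/16\in[3/16,1/4]$. Extend $f_\lambda$ and the fitted models by the true label means on these inputs. The models remain a $\delta$-fit.

Now $f_\lambda$ has risk $4/17$ on every group, so $\mathrm{OPT}=H(\lambda)$ in the new instance. By (2), the worst-group excess of any predictor is at least its new excess risk on $\lambda$. This is at least $1/17$ of its old excess risk. ∎

**Step 1: hiding two sets of groups.** Let $B=1/(2000\epsilon)\ge1$, $n_1=\lfloor m_1/16\rfloor$ and $n_2=\lfloor m_2/16\rfloor$. Since $m_2\ge m_1\ge16$, we have $n_1\ge m_1/32$ and $n_2\ge m_2/32$. Put $\tau=3\log(4k|M|)$.

Choose uniformly random disjoint sets $I,J\subset[k]$ of sizes $n_1,n_2$, and let $D$ contain the remaining groups. A hypergeometric variable $X$ satisfies the Chernoff bound $\Pr(X>2\mathbb EX+\tau)\le e^{-\tau/3}$. There are at most $k|M|$ nonempty sets of the form $U=\{l:\mu_l>t\}$ with $\mu\in M$ and $t\ge0$. By a union bound, we can fix $I,J$ so that all these sets satisfy

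$$|U\cap I|\le\frac{2n_1|U|}k+\tau,\qquad|U\cap J|\le\frac{2n_2|U|}k+\tau.\tag{11}$$

Fix $\mu\in M$, and put $W=\sum_{l\in D}\mu_l$ and $r=\lceil8\tau\rceil$. Obtain $I_\mu$ from $I$ by removing its $r$ elements of largest $\mu$-weight, or all elements if there are fewer. Define $J_\mu$ likewise.

If $U=\{l:\mu_l>t\}$ meets $I_\mu$, then $|U|>8\tau$. In that case (11) gives $|U\cap(I\cup J)|\le|U|/4+2\tau\le|U|/2$. Hence

$$|U\cap I_\mu|=|U\cap I|-r\le\frac{2n_1|U|}k\le\frac{4n_1}k|U\cap D|.$$

Integrating over $t$, and repeating the argument for $J$, gives

$$\sum_{i\in I_\mu}\mu_i\le\frac{4n_1W}k,\qquad\sum_{j\in J_\mu}\mu_j\le\frac{4n_2W}k.\tag{12}$$

**Step 2: the instance.** The shared inputs are the triples $(i,j,\omega)\in I\times J\times\{0,1\}$, each of reference measure $1/(2n_1n_2)$. At $(i,j,\omega)$, set

$$p_i=\frac{n_1}B,\qquad p_j=\frac{\omega n_2}B,\qquad p_l=1\quad(l\in D),$$

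and let all other densities vanish. Groups in $I$, $J$ and $D$ then have shared mass $1/B$, $1/(2B)$ and $1$, respectively. Put any remaining mass on private inputs. Labels are binary, with mean $3/4$ for groups in $I$ and $1/4$ for all other groups.

**Step 3: every run can ignore $\omega$.** For $\mu\in M$, write $\alpha_i=\mu_in_1/B$ and $\beta_j=\mu_jn_2/B$. Wherever $p_\mu>0$,

$$f_\mu(i,j,\omega)=\frac14+\frac12\cdot\frac{\alpha_i}{\alpha_i+\omega\beta_j+W}.$$

Let $\hat f_\mu(i,j,\omega)=f_\mu(i,j,1)$, and let $\hat f_\mu$ be exact on private inputs. Then

$$\mathcal E_\mu(\hat f_\mu)=\frac1{8n_1n_2}\sum_{i,j}c_{ij},\qquad c_{ij}=\frac{\alpha_i^2\beta_j^2}{(\alpha_i+W)(\alpha_i+\beta_j+W)^2}\le\frac{\alpha_i\beta_j}{\alpha_i+\beta_j+W},$$

where terms with $\alpha_i=0$ are zero. We split the pairs into three classes.

- If $j\notin J_\mu$, use $c_{ij}\le\alpha_i$. These terms sum to at most $rn_1/B$.
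- If $j\in J_\mu$ and $i\notin I_\mu$, use $c_{ij}\le\beta_j$. By (12), these terms sum to at most $4rn_2^2/(Bk)$.
- If $j\in J_\mu$ and $i\in I_\mu$, use $c_{ij}\le\alpha_i\beta_j/W$. By (12), these terms sum to at most $16n_1^2n_2^2/(Bk)^2$. They vanish if $W=0$, again by (12).

Since $m_2^2=km_1$ and $m_1^2\le Bk$,

$$\mathcal E_\mu(\hat f_\mu)\le\frac18\Big(\frac r{Bn_2}+\frac{4rn_2}{Bkn_1}+\frac{16n_1n_2}{B^2k^2}\Big)=O\Big(\frac r{Bm_2}\Big)=O\Big(\frac{\epsilon\log(k|M|)}A\Big).$$

So $\hat f$ is a $\delta$-fit throughout the stated range.

**Step 4: one mixture needs $\omega$.** Let $\lambda$ spread weight $1/2$ uniformly over $I$ and weight $1/2$ uniformly over $J$. On shared inputs, $p_\lambda=(1+\omega)/(2B)$. The predictor $f_\lambda$ equals $3/4$ when $\omega=0$ and $1/2$ when $\omega=1$. Any predictor $g$ that ignores $\omega$, and in particular any stack, therefore has

$$\mathcal E_\lambda(g)\ge\min_z\frac12\Big[\frac{(z-3/4)^2}{2B}+\frac{(z-1/2)^2}B\Big]=\frac1{96B}.$$

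Fact A.1 gives $\mathrm{Gap}_M(\delta)\ge1/(1632B)>\epsilon$. Its proof applies to every predictor that ignores $\omega$, as Corollary 3.2 requires. ∎

### A.3 Proof of Theorem 3.3

Put $n=k-1$, identify the affine hull of $\Delta$ with $\mathbb R^n$, and let $u$ be the uniform mixture. Call a set *saddle-free* if no saddle vanishes on all of it.

**Part (a), necessity.** Suppose a saddle $\ell_1\ell_2+\ell_3$ vanishes on $M$. Affine functions on $\Delta$ extend uniquely to linear forms on $\mathbb R^k$. For small $\eta>0$, define

$$p_v=\sum_iv_i,\qquad a_v=\frac{p_v}2+\eta\ell_1(v),$$

$$p'_v=p_v+\eta\ell_2(v),\qquad a'_v=\frac{p'_v}2+\eta\ell_1(v)-\eta^2\ell_3(v).$$

Then $p'_i\in[1/2,2]$, and all ratios $a_i/p_i$ and $a'_i/p'_i$ lie in $[1/4,3/4]$. On $\Delta$ we have $p'_va_v-p_va'_v=\eta^2(\ell_1\ell_2+\ell_3)(v)$.

Take two inputs $x,x'$. Give them masses $p_i/4$ and $p'_i/4$ in group $i$, and binary labels with the above ratios as means. Put the remaining mass on private inputs. Every $f_\mu$ with $\mu\in M$ takes the same value at $x$ and $x'$, and so does every stack of these exact models. A saddle is a nonzero polynomial, so some $f_\lambda$ takes different values there. Fact A.1 gives $\mathrm{Gap}_M(0)>0$.

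**Part (a), sufficiency.** Let $Y\subset\mathbb R^n$ be finite and saddle-free. For a unit vector $\theta$ and a vector $z$, consider the polynomials

$$P(y)=g(y)\langle\theta,y\rangle+\ell(y)\big(1+\langle z,y\rangle\big),\qquad g\text{ linear},\ \ell\text{ affine}.\tag{13}$$

For $z=0$ and $(g,\ell)\ne0$, this is a saddle. So the linear map $(g,\ell)\mapsto P|_Y$ is injective at $z=0$ for every $\theta$. By compactness of the unit sphere, there is $z_0>0$ such that its least singular value is bounded below, uniformly over $\theta$ and $\|z\|\le z_0$.

Identify $\mathbb R^n$ isometrically with the zero-sum vectors in $\mathbb R^k$. Take $M=u+\rho Y$, where $0<\rho\le z_0/k$ is small enough that $M\subset\Delta$.

Consider $Q=p'a-pa'$ as a polynomial in $y$, through $v=u+\rho y$. Both $p$ and $p'$ are nonzero and nonnegative. After absorbing constants into $a$ and $a'$, we may assume $p_u=p'_u=1$. Then

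$$p=1+\langle z,y\rangle,\qquad p'=p+t\langle\theta,y\rangle,\qquad a=a_up+g_0(y)$$

for some $\|z\|\le\rho k$, scalar $t$, unit vector $\theta$ and linear $g_0$. Hence

$$Q=t\,g_0(y)\langle\theta,y\rangle+\big(a-a'+t\,a_u\langle\theta,y\rangle\big)\,p,$$

which has the form (13). The simplex is bounded in the coordinates $y$. The singular value bound therefore gives

$$Q(\lambda)^2\le C'\sum_{\mu\in M}Q(\mu)^2\qquad\text{for all }\lambda\in\Delta,$$

with $C'$ depending only on the design.

Since $\sigma_\mu\le3Bk$, this yields a certificate of cost $C'|M|(3Bk)^3$. For $0<\delta\le1$, apply Lemma 4.1 with $B=\delta^{-1/4}$. For $\delta=0$, let $B\to\infty$. Larger $\delta$ is covered by $\mathrm{Gap}_M\le1$.

**Part (b), upper bounds.** Every saddle can be written as $\ell_1\ell_2+\ell_3+e$ with $\ell_1,\ell_2,\ell_3$ linear and $e$ constant. Consider the curve

$$\gamma(t)=(t,t^3,\dots,t^{2n-1}).$$

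Polynomials of degree at most two, restricted to $\gamma$, lie in the span of $1$, the $n$ odd powers above, and $t^2,t^4,\dots,t^{4n-2}$. This space has dimension $3n$. So there are $3n$ parameter values whose evaluations determine its elements.

A saddle vanishing at the corresponding points vanishes on the whole curve. Taking the odd part in $t$ gives $\ell_3=0$, and setting $t=0$ gives $e=0$. Then $(\ell_1\circ\gamma)(\ell_2\circ\gamma)=0$, which forces $\ell_1=0$ or $\ell_2=0$. The saddle is zero, a contradiction. Thus $N(k)\le3n=3k-3$.

For even $n$, use instead

$$\gamma(t)=(\cos jt,\ \sin jt)_{j=1,3,\dots,n-1}.$$

Products of coordinates have frequencies $0,2,\dots,2n-2$. These frequencies span a space of dimension $2n-1$ that already contains the constants. So $3n-1$ points now force a saddle to vanish on the curve.

Since $\gamma(t+\pi)=-\gamma(t)$, we again get $\ell_3=0$. The same symmetry shows that $\ell_1\circ\gamma$ has a zero, so $e=0$. A product of nonzero trigonometric polynomials is nonzero, which gives the same contradiction. Thus $N(k)\le3k-4$ for odd $k$.

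**Part (b), lower bounds.** A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. Let $\mathfrak m(n)$ be the least $m$ for which a nonsingular symmetric bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ exists. Clearly $\mathfrak m(n)\ge n$. We use the following result, whose lower bounds come from non-embedding theorems for real projective spaces.

**Theorem A.2 (Wang and Xu, 2019, Theorem 2.1 and Section 5).** *We have $\mathfrak m(n)\ge2n-O(\log n)$. If $n=2^r+j$ with $r\ge1$ and $j\in\{1,2\}$, then $\mathfrak m(n)=2n-j$.*

Let $M$ be saddle-free. Nonzero affine functions are saddles, so the restrictions of affine functions to $M$ form a subspace $E\subset\mathbb R^M$ of dimension $k$. On the $n$-dimensional space of affine functions vanishing at $u$, define

$$(\ell_1,\ell_2)\longmapsto(\ell_1\ell_2)|_M+E\ \in\ \mathbb R^M/E.$$

This map is symmetric and bilinear. If it vanished at two nonzero arguments, some saddle $\ell_1\ell_2+\ell_3$ would vanish on $M$. It is therefore nonsingular, and

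$$N(k)\ge k+\mathfrak m(k-1).$$

Theorem A.2 and the upper bounds now give (b).

**Part (c).** Let $v$ be uniform on $\{1,2,3\}^k$, and put $\xi_i=v_i-2$. Expand $Q(v)$ in the orthogonal functions $1$, $\xi_i$, $\xi_i\xi_j$ for $i<j$, and $\xi_i^2-2/3$. The coefficients of the last two types are $2Q_{ij}$ and $Q_{ii}$. Hence $\mathbb EQ(v)^2\ge c\|Q\|_F^2$.

Hypercontractivity for degree-two polynomials on this product space gives $\mathbb EQ(v)^4\le C(\mathbb EQ(v)^2)^2$ (O'Donnell, 2014, Chapter 10). By the Paley–Zygmund inequality, there are universal $c_1,c_2>0$ with

$$\Pr\big(Q(v)^2\ge c_1\|Q\|_F^2\big)\ge c_2.$$

Membership in a set $\{v:Q(v)^2\ge t\}$ is one polynomial inequality of degree four in the $4k+1$ parameters $(p,a,p',a',t)$. These sets therefore have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). By uniform convergence, some sample $v^1,\dots,v^m$ with $m=O(k)$ approximates all their probabilities to within $c_2/2$. For this sample,

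$$Q(\lambda)^2\le\|Q\|_F^2\le\frac Cm\sum_{t=1}^mQ(v^t)^2.$$

Let $M$ consist of the normalized sample points. We have $\|v^t\|_1\le3k$ and $\sigma_{v^t}\le9Bk$, so (5) gives a certificate of cost $O(k^4B^3)$. Apply Lemma 4.1 with $B=1/(k\delta^{1/4})$, or with $B\to\infty$ if $\delta=0$. If this value of $B$ is below one, the claim follows from $\mathrm{Gap}_M\le1$. ∎

**Remark on Random Designs.** The count $N(k)$ concerns one design that works for all instances. For a fixed $(p,a)$ with $p\ne0$, the scalar forms $p'a-pa'$ span a space of dimension at most $2k-1$. Almost surely, no nonzero member vanishes at $2k-1$ independent uniform mixtures. So for a fixed instance, that many exact random runs determine every $f_\lambda$ almost everywhere. The additional runs in Theorem 3.3 are the cost of covering all instances at once.

**Remark on Cross-Entropy.** As in Thudi and Maddison (2025), suppose all true and predicted label probabilities are at least some $\kappa>0$. Then

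$$\tfrac12\|f-g\|_2^2\le\mathrm{KL}(f\|g)\le\kappa^{-1}\|f-g\|_2^2,$$

and the loss is convex and bounded. After rescaling, Lemma 4.1 and all the upper bounds hold with constants depending on $\kappa$. The lower-bound instances use only binary labels with means in $[1/4,3/4]$. They apply when $\kappa\le1/4$, with entropies in place of variances in Fact A.1 and with different numerical constants.
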